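# Certifiable Robustness for Nearest Neighbor Classifiers with Few Dirty Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a training set violates its integrity constraints, a prediction is *certifiably robust* if all repairs of the training set lead to it. For $k$-Nearest Neighbors ($k$-NN) under functional dependencies (FDs), Fan and Koutris showed that certification is coNP-complete unless the FDs are equivalent to an lhs chain. Their hard instances surround the test point with many conflicting tuples. We ask what happens when the dataset may be very inconsistent, but few of its conflicting tuples are near the test point. Our parameter is the *horizon* $h$, the rank of the $k$-th closest conflict-free tuple.

We prove that the coNP-complete schemas split into three classes, which can be recognized in polynomial time. In the first, the dataset can be reduced to $h^{O(1)}$ tuples. In the second, there is no polynomial kernel unless NP ⊆ coNP/poly, but robustness on $n$ tuples can be decided in time $2^{O(h\log h)}n$. In the third, the problem is coW[1]-complete. Under the Exponential Time Hypothesis, the dependence $2^{O(h\log h)}$ cannot be improved in general. We also obtain parameterized dichotomies for finding large repairs and for certain answers to ground queries.

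## 1 Introduction

Training data is often assembled from sources that contradict each other, and cleaning it is expensive. It is therefore useful to know when a prediction does not depend on how the contradictions are resolved. Such a prediction is called *certifiably robust*.

Fan and Koutris [10] studied this notion for $k$-NN classifiers, where the possible worlds are the subset repairs under a set of FDs. Certification is in P if the left-hand sides of the FDs form a chain, up to equivalence, and it is coNP-complete otherwise. The tractable side is narrow. For example, it excludes a relation with two keys.

However, $k$-NN is a local rule. Call a tuple *clean* if it conflicts with no other tuple. A clean tuple belongs to every repair, so no repair has one of its $k$ nearest neighbors beyond the $k$-th closest clean tuple. We call the rank of this tuple the *horizon* $h$. If a constant fraction of the tuples around the test point are clean, then $h=O(k)$, whatever the rest of the dataset looks like. The tuples beyond the horizon still matter, because they determine which nearby tuples can be missing from a repair.

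**Example 1.** Consider the FDs $A\to B$ and $C\to D$, a 1-NN classifier, and a test point at the origin. The tuples are listed by increasing Euclidean distance.

| | $A$ | $B$ | $C$ | $D$ | label |
|---|---|---|---|---|---|
| $t_1$ | 1 | 1 | 1 | 1 | 0 |
| $t_2$ | 2 | 2 | 2 | 2 | 0 |
| $t_3$ | 3 | 3 | 3 | 3 | 1 |
| $t_4$ | 1 | 8 | 9 | 8 | 1 |
| $t_5$ | 2 | 8 | 9 | 9 | 1 |

The only clean tuple is $t_3$, so $h=3$. A repair without $t_1$ contains $t_4$, and a repair without $t_2$ contains $t_5$. Since $t_4$ and $t_5$ conflict, every repair predicts 0. If we change $t_5[D]$ to 8, then $\{t_3,t_4,t_5\}$ becomes a repair and robustness is lost.

In this paper, we determine for every set of FDs whether a small horizon makes certification easy. The answer depends on two configurations of FDs, which we call *prongs* and *forks*. For instance, $\{A\to B,\ C\to D,\ AC\to E\}$ admits a linear-time algorithm for every fixed horizon, while $\{A\to B,\ C\to D,\ E\to AC\}$ is coW[1]-complete.

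***Our Contribution.*** Let $n$ be the number of tuples and $d$ the number of attributes.

- For every schema without a fork, we certify robustness in time $2^{O(h\log h)}n$ (Section 5.1). For every schema with a fork, the problem is coW[1]-complete (Section 6). To our knowledge, the best bound previously available beyond lhs chains is $n^{O(h)}$, which follows from [3].
- For every schema without a prong, we reduce the dataset to $O(h^d)$ of its tuples (Section 5.2). No schema with a prong has a polynomial kernel, unless NP ⊆ coNP/poly (Section 6).
- We give a schema without a fork for which time $2^{o(h\log h)}n^{O(1)}$ is impossible under the Exponential Time Hypothesis (Section 6).
- We classify two related problems for all FD schemas: finding a repair with at least $m$ tuples, parameterized by $m$ (Section 7), and certain answers to ground queries, parameterized by query size (Section 8).

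## 2 Related Work

***Certain Predictions.*** Karlaš et al. [15] studied certain predictions for $k$-NN over independent blocks of tuples. Fan and Koutris [10] extended the setting to arbitrary FDs. They also related it to the problem Forbidden-Repair, which asks for a repair that avoids a given set of tuples. Their tractability condition comes from the work of Livshits, Kimelfeld and Wijsen [18] on counting repairs. Our classification refines the hard side of [10].

***Consistent Query Answering.*** Repairs were introduced in [1]. Chomicki and Marcinkowski [3, Theorem 2] answer ground queries by guessing, for every fact that should be absent from a repair, a conflict that excludes it. Lemma 3 below is their observation, and we determine when the exhaustive search can be avoided.

Parameterized results are known for the length of an update sequence [19], and for treewidth together with query size [12]. Hannula [13] gives parameterized lower bounds in a study of combined complexity. Kontinen et al. [16] study the existence of teams of a given size that satisfy a formula with dependencies. We are not aware of a parameterized classification over all FD schemas for any of our problems.

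***Techniques.*** The branching step of our algorithm is *greedy localization* [2, 6], and our kernel uses sunflowers as in set packing [7]. Both methods handle requirements that values be different. FDs also force values to be equal, and our main task is to understand the structure of these equalities. Our tuple encodings follow the style of fact-wise reductions [17, 18]. The lower bound on the running time borrows from [4] the idea of guessing multiplicities in order to turn an assignment into a bijection.

## 3 Preliminaries

An *FD schema* $\mathbf R$ consists of a set $\mathcal A$ of $d$ attributes and a set $\Sigma$ of FDs. We assume that every FD has the form $X\to A$ with $A\notin X$; longer right-hand sides are abbreviations. The schema is fixed, and hidden constants may depend on it. Values in different columns are regarded as different. As in [10], a hash table operation takes constant time.

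***Closed Sets and Repairs.*** We write $X^+$ for the closure of $X\subseteq\mathcal A$ under $\Sigma$, and call $X$ *closed* if $X=X^+$. An intersection of closed sets is closed. Let $\mathrm{ag}(s,t)$ be the set of attributes on which the tuples $s$ and $t$ agree. Then $s$ and $t$ *conflict*, that is, jointly violate an FD, exactly when $\mathrm{ag}(s,t)$ is not closed. A set of tuples is *consistent* if it has no conflict. A *repair* of an instance $D$ is a maximal consistent subset of $D$.

***Parameterized Complexity.*** A problem with parameter $h$ is *fixed-parameter tractable* if it can be solved in time $f(h)n^{O(1)}$ for a computable $f$. A *polynomial kernel* is a polynomial-time algorithm that outputs an equivalent instance of size $h^{O(1)}$. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ [14]. See [5, 11] for further background.

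### 3.1 Problem Definitions

We use the problems of [10]. The input of $\text{CR-NN}_<\langle\mathbf R\rangle$ is a labeled instance $D$ with $n$ tuples, strictly ordered by distance from a test point $x$, and an integer $1\le k\le n$. A repair *predicts* a label if that label is strictly the most frequent among its first $k$ tuples (among all its tuples, if it has fewer). The question is whether $x$ is *certifiably robust*, meaning that some label is predicted by every repair. In $\text{CR-NN}_p\langle\mathbf R,k\rangle$, the integer $k$ is fixed and the order is given by the $p$-norm, with ties broken by a given order.

**Definition 2 (Horizon).** The *horizon* $h$ is the position of the $k$-th clean tuple in the ordering of $D$. If there are fewer than $k$ clean tuples, then $h=n$.

We parameterize both problems by $h$. It can be computed in linear time with one hash table per FD.

For $P\subseteq D$, a *trace on $P$* is a set $I\cap P$ where $I$ is a repair of $D$. If $P$ consists of the first $h$ tuples, then the prediction of a repair depends only on its trace. Hence it suffices to compute the traces.

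A *blocker* of $S\subseteq D$ in $D$ is a consistent set $T\subseteq D\setminus S$ such that every tuple of $S$ conflicts with some tuple of $T$. For $J\subseteq P$, let $D_J$ be the set of tuples of $D\setminus J$ that conflict with no tuple of $J$, and let $S_J=D_J\cap P$.

**Lemma 3** (cf. [3])**.** *A set $J\subseteq P$ is a trace on $P$ if and only if $J$ is consistent and $S_J$ has a blocker in $D_J$. In particular, some repair avoids $S$ if and only if $S$ has a blocker in $D$.*

*Proof.* If $I$ is a repair with trace $J$, then by maximality $I\setminus P$ is a blocker of $S_J$ in $D_J$. Conversely, if $T$ is such a blocker, then $J\cup T$ is consistent and every tuple of $P\setminus J$ conflicts with one of its tuples. Every repair that contains $J\cup T$ therefore has trace $J$. For the last claim, take $P=S$ and $J=\emptyset$. ∎

**Lemma 4.** *Let $T$ be an inclusion-minimal blocker of $S$. Then $|T|\le|S|$, and for every $t\in T$ there is a non-closed set $W_t\subseteq \mathcal A$ such that:*

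1. *the values of $t$ on $W_t$ occur in $S$;*
2. *$W_t\cap\mathrm{ag}(t,t')$ is closed for every $t'\in T\setminus\{t\}$.*

*Proof.* By minimality, some $s\in S$ conflicts with $t$ and with no other tuple of $T$. This gives $|T|\le|S|$. Put $W_t=\mathrm{ag}(s,t)$. Then $W_t\cap\mathrm{ag}(t,t')=\mathrm{ag}(s,t')\cap\mathrm{ag}(t,t')$, which is an intersection of closed sets. ∎

## 4 Main Results

For $X\subseteq\mathcal A$, let $\Sigma_X$ be the set of FDs in $\Sigma$ whose left-hand side is contained in $X^+$.

**Definition 5 (Prong and Fork).**

- A *prong* consists of FDs $X\to A$ and $Z\to C$ in $\Sigma$ such that the closure of $Z$ under $\Sigma_X$ contains neither $A$ nor $C$.
- Two FDs $X\to A$ and $Y\to B$ in $\Sigma$ are *independent* if $B\notin X^+$ and $A\notin Y^+$.
- A *fork* consists of independent FDs $X\to A$ and $Y\to B$ and an FD $Z\to C$ in $\Sigma$ such that the closure of $Z$ under $\Sigma_X\cup\Sigma_Y$ contains none of $A,B,C$.

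Every fork contains a prong. Recall that $\Sigma$ has an *lhs chain* if its left-hand sides are linearly ordered by inclusion. Such a set has no prong: the closure of $Z$ under $\Sigma_X$ contains $A$ if $X\subseteq Z$, and contains $C$ if $Z\subseteq X$.

**Example 6.** A schema in Boyce–Codd normal form has no prong, since $\Sigma_X=\Sigma$ for every left-hand side $X$. A schema with at most two different left-hand sides has no fork, since the sets $X,Y,Z$ of a fork are distinct. The table gives further examples.

| FD set | lhs chain | prong | fork |
|---|---|---|---|
| $A\to B,\ AC\to D$ | yes | no | no |
| $A\to B,\ B\to A$ | no | no | no |
| $A\to B,\ B\to C$ | no | yes | no |
| $A\to B,\ C\to D,\ AC\to E$ | no | yes | no |
| $A\to B,\ C\to D,\ E\to AC$ | no | yes | yes |

**Theorem 7 (Main Theorem).** *Every FD schema $\mathbf R$ falls into exactly one of the following cases.*

1. *$\mathbf R$ is equivalent to a schema with an lhs chain. Then certification is in P [10].*
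2. *$\mathbf R$ is not equivalent to such a schema and has no prong. Then certification is coNP-complete [10], but it has a kernel with $O(h^d)$ tuples and is solvable in time $2^{O(h\log h)}n$.*
3. *$\mathbf R$ has a prong and no fork. Then certification is solvable in time $2^{O(h\log h)}n$, but it has no polynomial kernel unless NP ⊆ coNP/poly.*
4. *$\mathbf R$ has a fork. Then certification is coW[1]-complete, and under ETH it has no algorithm with running time $f(h)n^{o(h/\log h)}$.*

*The upper bounds hold for $\text{CR-NN}_<\langle\mathbf R\rangle$. The lower bounds in cases 3 and 4 hold for $\text{CR-NN}_p\langle\mathbf R,k\rangle$ with two labels, for all $k\ge1$ and $p\ge1$. The case of $\mathbf R$ can be determined in polynomial time.*

The upper bounds are proved in Section 5, and the lower bounds and membership in coW[1] in Section 6. Prongs and forks can be detected directly from Definition 5, and equivalence to an lhs chain is decidable in polynomial time by [18].

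***Switches.*** The proofs use a reformulation of Definition 5, which also shows that it is invariant under equivalence of FD sets. A *switch* is a pair $(F,A)$ where $F$ is closed, $A\in F$, and $F\setminus\{A\}$ is not closed. Two switches $(F,A)$ and $(G,B)$ are *independent* if $A\notin G$ and $B\notin F$. A switch $(F,A)$ is *free for* a set $W$ if $A\notin W$ and $W\cap F$ is closed.

**Lemma 8.** *A schema has:*

1. *two independent FDs if and only if it has two independent switches;*
2. *a prong if and only if some switch is free for a non-closed set;*
3. *a fork if and only if two independent switches are free for the same non-closed set.*

*Proof.* We prove item 3. Omitting $Z,C,W$ from the argument gives item 1, and omitting $Y,B,G$ gives item 2.

⇒ Put $F=X^+$ and $G=Y^+$. Then $(F,A)$ and $(G,B)$ are independent switches. Let $W$ be the closure of $Z$ under $\Sigma_X\cup\Sigma_Y$. It contains $Z$ but not $C$, so it is not closed. An FD with left-hand side in $W\cap F$ belongs to $\Sigma_X$, so its right-hand side is in $W\cap F$. Thus $W\cap F$ is closed, and likewise $W\cap G$.

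⇐ Since $F$ is closed and $F\setminus\{A\}$ is not, $\Sigma$ has an FD $X\to A$ with $X^+\subseteq F$. Similarly, it has an FD $Y\to B$ with $Y^+\subseteq G$. These FDs are independent. Since $W$ is not closed, $\Sigma$ has an FD $Z\to C$ with $Z\subseteq W$ and $C\notin W$. Finally, $W$ is closed under $\Sigma_X\cup\Sigma_Y$, because $W\cap F$ and $W\cap G$ are closed. Hence the closure of $Z$ under these FDs lies in $W$ and avoids $A,B,C$. ∎

## 5 Tractable Cases

### 5.1 An Algorithm for Schemas without a Fork

**Theorem 9.** *Suppose that $\mathbf R$ has no fork. Given $P\subseteq D$ with $|P|=\tau$, all traces on $P$ can be computed in time $2^{O(\tau\log\tau)}n$. Hence $\text{CR-NN}_<\langle\mathbf R\rangle$ is solvable in time $2^{O(h\log h)}n$.*

The algorithm of [10] repeatedly removes an attribute that is constant or common to all left-hand sides. Such an attribute need not exist here. For example, $\{A_1B_2\to B_1,\ A_2B_3\to B_2,\ A_3B_1\to B_3\}$ has no fork, and no attribute lies in the closures of all three left-hand sides. We instead split the *solution* into groups, and show that each group has its own common attribute.

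***Patterns.*** A *pattern* is a list of distinct rows $r_1,\dots,r_m$. Each row is a tuple of variables, and each variable is confined to one column. A *binding* is an injective partial map from variables to values of their columns. If a binding $\nu$ is total, the tuples $\nu(r_i)$ have the same agreement sets as the rows.

Given a set $V$ of *bound* variables, let $K_i=\{A: r_i[A]\in V\}$. For $i\ne j$, let
$$X_{ij}=\mathrm{ag}(r_i,r_j)\cap K_i=\mathrm{ag}(r_i,r_j)\cap K_j .$$
The *link graph* has an edge $\{i,j\}$ whenever $X_{ij}$ is not closed. An edge means that the bound values force a further equality between the two rows.

A set $V_0$ of variables is *good* if, for every $V\supseteq V_0$, every set of at least two rows that is connected in the link graph has an unbound variable that occurs in all of its rows. The next lemma is the core of the algorithm.

**Lemma 10.** *Let $\nu$ be a total binding such that the tuples $t_i=\nu(r_i)$ form a consistent set $T$.*

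1. *If $\mathbf R$ has no fork and $T$ is a minimal blocker of $S$, then the set of variables whose values occur in $S$ is good.*
2. *If $\mathbf R$ has no two independent FDs, then the empty set is good.*

*Proof.* Fix a superset $V$ of the set in question. For an edge $e=\{i,j\}$, put
$$X_e=X_{ij},\qquad F_e=X_e^+,\qquad L_e=F_e\setminus X_e\neq\emptyset .$$
Since $T$ is consistent, $F_e\subseteq\mathrm{ag}(t_i,t_j)$. For each endpoint $i$ of $e$, this gives two facts.

- **(a)** $X_e\subseteq K_i$ and $L_e\cap K_i=\emptyset$.
- **(b)** $(F_e,A)$ is a switch for every $A\in L_e$.

In item 1, let $W_i$ be the set $W_{t_i}$ of Lemma 4. That lemma gives a third fact.

- **(c)** $W_i\subseteq K_i$, and $W_i\cap F$ is closed for every closed $F\subseteq F_e$.

**Sublemma 1.** *Let $e_1,\dots,e_z$ be edges such that consecutive edges share an endpoint. Then one of the sets $L_{e_q}$ is contained in all the others.*

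*Proof of Sublemma 1.* Write $X_q,F_q,L_q$ for the sets of $e_q$. We use induction on $z$, and the case $z=1$ is trivial. Let $L_a$ be a least set among $L_1,\dots,L_{z-1}$, and $L_b$ a least set among $L_2,\dots,L_z$. If $a\ge2$, then $L_b\subseteq L_a\subseteq L_1$ and we are done. The case $b\le z-1$ is symmetric. So assume that $a=1$ and $b=z$. It suffices to show that $L_1$ and $L_z$ are comparable.

Suppose instead that $A\in L_1\setminus L_z$ and $B\in L_z\setminus L_1$. For $q<z$, let $i_q$ be a common endpoint of $e_q$ and $e_{q+1}$. We have $A\in L_q$ and $B\in L_{q+1}$, so (a) gives
$$A,B\notin K_{i_q}\qquad(1\le q<z). \tag{1}$$
In particular $B\notin X_1$, and hence $B\notin F_1$. Similarly $A\notin F_z$. Put $G=F_z$. The switches $(F_1,A)$ and $(G,B)$ are independent, which is already a contradiction in item 2.

In item 1, we move the first switch along the sequence until it meets the second. For $q<z$, let $M_q=F_1\cap\dots\cap F_q$. This set is closed and contains $A$ but not $B$. We claim that $(M_q,A)$ is a switch for every $q<z$.

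The claim holds for $q=1$ by (b). Let $2\le q<z$, and assume that $(M_{q-1},A)$ is a switch. We use the absence of a fork twice.

- Suppose that $(G\cap F_q,B)$ is a switch. It is independent of $(M_{q-1},A)$. The row $i_{q-1}$ is an endpoint of both $e_{q-1}$ and $e_q$, so by (c) and (1) both switches are free for $W_{i_{q-1}}$. This is a fork. We conclude that $(G\cap F_q)\setminus\{B\}$ is closed.
- Let $W=F_q\setminus\{A,B\}$. Since $X_q\subseteq W\subsetneq X_q^+$, the set $W$ is not closed. We have just shown that $W\cap G=(G\cap F_q)\setminus\{B\}$ is closed, so $(G,B)$ is free for $W$. The switch $(M_{q-1},A)$ is independent of $(G,B)$, so it cannot also be free for $W$. Hence $W\cap M_{q-1}=M_q\setminus\{A\}$ is not closed.

This proves the claim. Now $(M_{z-1},A)$ and $(G,B)$ are independent switches. By (c) and (1), both are free for $W_{i_{z-1}}$. This is a fork, a contradiction. ∎

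To finish, take a connected set of at least two rows, and apply Sublemma 1 to a walk that visits all of them. Some attribute $A$ belongs to $L_e$ for every edge $e$ of the walk. The endpoints of each such edge agree on $A$, so all the rows have the same variable in column $A$. It is unbound by (a). ∎

***The Recursive Algorithm.*** Let $\beta$ be a binding, whose domain is the set of bound variables. A tuple $t$ *fits* row $i$ if $t[A]=\beta(r_i[A])$ for all $A\in K_i$, and no other value of $t$ is in the image of $\beta$. We call these other values *loose*. Given a set $Q$ of rows and lists of tuples $(D_i)_{i\in Q}$, a *selection* is a choice of one tuple from each list such that the chosen tuples form a consistent set.

The algorithm solves the components of the link graph one at a time, keeping their loose values disjoint. If a component cannot be solved, it must need a value that is already in use, and we branch on that value.

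**Algorithm 1:** $\text{Select}(Q,\beta,(D_i)_{i\in Q})$

1. Delete from each $D_i$ the tuples that do not fit row $i$. Fail if a list is empty.
2. Set $H\gets\emptyset$.
3. For each component $\mathcal C$ of the link graph restricted to $Q$:
   - **(i)** For $i\in\mathcal C$, let $D_i'$ consist of the tuples of $D_i$ with no value in $H$.
   - **(ii)** If $\mathcal C=\{i\}$, choose any tuple of $D_i'$, if there is one.
   - **(iii)** Otherwise, look for an unbound variable $y$ common to all rows of $\mathcal C$. If there is one, let $A$ be its column. For each value $v$ in column $A$ of the lists $D'_i$, call $\text{Select}(\mathcal C,\beta[y\mapsto v],(\sigma_{A=v}D_i')_{i\in\mathcal C})$, until a call succeeds.
   - **(iv)** If a selection for $\mathcal C$ was found, add its loose values (with respect to $\beta$) to $H$ and continue with the next component.
   - **(v)** Otherwise, for each unbound variable $y$ of $\mathcal C$ and each $v\in H$ in the column of $y$, call $\text{Select}(Q,\beta[y\mapsto v],(D_i)_{i\in Q})$. Return the first selection found, and fail if there is none.
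4. Return the union of the selections found for the components.

**Lemma 11.** *On a pattern with $m$ rows and lists of total size $N$, Select runs in time $2^{O(m\log m)}(N+1)$ and either fails or returns a selection. It does not fail if the domain of $\beta$ is good and $\beta$ extends to a total binding $\nu$ with $\nu(r_i)\in D_i$ for all $i\in Q$.*

*Proof.* Each recursive call binds one more variable, to a value outside the image of $\beta$. Thus bindings remain injective and the recursion depth is at most $dm$. We prove correctness by induction on the number of unbound variables.

*The output is a selection.* We only need to check tuples $t,t'$ returned in step 4 for rows $i,j$ of different components. They fit their rows and have no loose value in common. Since $\beta$ is injective, $\mathrm{ag}(t,t')=X_{ij}$. This set is closed because $\{i,j\}$ is not an edge.

*The algorithm succeeds.* Let $\nu$ be as stated. Each $\nu(r_i)$ fits row $i$ and survives step 1. Suppose that step (v) is reached for a component $\mathcal C$.

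Assume first that no $\nu(r_i)$ with $i\in\mathcal C$ has a value in $H$. Then $\nu(r_i)\in D_i'$ for all $i\in\mathcal C$. If $|\mathcal C|=1$, step (ii) succeeds. Otherwise the variable $y$ of step (iii) exists by goodness, and the call with $v=\nu(y)$ succeeds by induction. In both cases step (v) is not reached.

Hence $\nu(y)\in H$ for some variable $y$ of $\mathcal C$. This variable is unbound, since $H$ is disjoint from the image of $\beta$. The corresponding call in step (v) succeeds by induction.

*Running time.* Apart from recursion, a call takes time $m^{O(1)}\cdot O(N+1)$. The calls in step (iii) receive disjoint parts of the lists, of total size at most $N$. Step (v) is executed at most once and makes at most $dm^2$ calls. Thus the lists at recursion depth $j$ have total size at most $(dm^2+1)^jN$. Every recursive call receives at least one tuple, and $j\le dm$, so the bound follows. ∎

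*Proof of Theorem 9.* By Lemma 3, it suffices to solve $2^\tau$ instances of the following problem: given an instance $D$ and a nonempty $S\subseteq D$ with $|S|\le\tau$, decide whether $S$ has a blocker.

Enumerate all patterns with $m\le\tau$ rows, up to renaming of variables, and all bindings $\beta$ whose values occur in $S$. There are $2^{O(\tau\log\tau)}$ choices. For each choice, let $D_i$ consist of the tuples of $D\setminus S$ that fit row $i$ and have no loose value occurring in $S$. Run Select on all rows, and accept if the output is a blocker.

Suppose that a minimal blocker $T=\{t_1,\dots,t_m\}$ exists. Replace its values by distinct variables to obtain a pattern and a total binding $\nu$ with $\nu(r_i)=t_i$. Let $\beta$ be the restriction of $\nu$ to the variables whose values occur in $S$. Then $t_i\in D_i$, and the domain of $\beta$ is good by Lemma 10. By Lemma 11, Select returns a selection $t_1',\dots,t_m'$. The definition of $D_i$ gives $\mathrm{ag}(s,t_i')=\mathrm{ag}(s,t_i)$ for every $s\in S$, so this selection is a blocker. ∎

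***Without Clean Tuples.*** Let $h^*\le h$ be the least $\tau$ such that every repair has at least $k$ tuples among the first $\tau$, or $n$ if there is no such $\tau$. We can compute the traces for $\tau=1,2,\dots$ and stop when all of them have at least $k$ tuples. Hence the bound of Theorem 9 also holds with $h^*$ in place of $h$. This parameter can be small even when no tuple is clean.

### 5.2 A Polynomial Kernel for Schemas without a Prong

**Theorem 12.** *Suppose that $\mathbf R$ has no prong. Given $P\subseteq D$ with $|P|=\tau\ge1$, we can compute in polynomial time an instance $D'$ with $P\subseteq D'\subseteq D$ and $|D'|=O(\tau^d)$ that has the same traces on $P$ as $D$. Hence $\text{CR-NN}_<\langle\mathbf R\rangle$ has a kernel with $O(h^d)$ tuples.*

*Proof.* The *type* of a tuple of $D\setminus P$ is obtained by blanking out its values that do not occur in $P$. A *sunflower with core $K$* is a set of tuples of one type, any two of which agree exactly on $K$. The reduction rule deletes one tuple $t$ from a sunflower with $d\tau+1$ tuples.

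By Lemma 3, the deletion creates no new trace. To see that it loses none, let $J$ be a trace and let $T$ be a minimal blocker of $S_J$ in $D_J$. We may assume that $t\in T$. The set $T\setminus\{t\}$ has fewer than $d\tau$ values, and each of them occurs outside $K$ in at most one tuple of the sunflower. So the sunflower contains a tuple $t^*\ne t$ that has none of these values outside $K$.

We replace $t$ by $t^*$ in $T$. The two tuples have the same type, so they conflict with the same tuples of $P$. For $t'\in T\setminus\{t\}$, put
$$X=\mathrm{ag}(t^*,t')=\mathrm{ag}(t,t')\cap K .$$
Suppose that $X$ is not closed, and let $F=X^+$ and $A\in F\setminus X$. Then $(F,A)$ is a switch. Since $F\subseteq\mathrm{ag}(t,t')$, we have $A\notin K$. By Lemma 4, $W_t\subseteq K$ and $W_t\cap F$ is closed. So $(F,A)$ is free for $W_t$, which gives a prong. Hence $X$ is closed, the new set is a blocker, and $J$ remains a trace.

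By the sunflower lemma [9], a family of more than $j!\,(d\tau)^j$ distinct sets of size $j$ contains $d\tau+1$ sets whose pairwise intersections are all equal. They can be found in polynomial time [5]. We apply this to the sets of blanked values within each type, for as long as the bound is exceeded. There are at most $\binom dj\tau^{d-j}$ types with $j$ blanks, so we end with
$$|D'|\le\tau+\sum_{j=0}^d\binom dj\tau^{d-j}\,j!\,(d\tau)^j=O(\tau^d).$$

For the kernel, let $P$ be the first $h$ tuples. Clean tuples stay clean, so the traces on $P$ still determine the predictions. Finally, rename the values so that each takes $O(\log h)$ bits. ∎

## 6 Hardness Results

All three reductions in this section construct a set $S$ and ask whether it has a blocker. The next lemma converts this question into certification. The padding by $k-1$ close tuples is taken from [10].

Call $(D,S)$ *separated* if $S\neq\emptyset$, all tuples of $D$ agree on $\emptyset^+$, and every tuple of $D\setminus S$ has a value that does not occur in $S$.

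**Lemma 13.** *Suppose that $\emptyset^+\ne\mathcal A$, and fix $k\ge1$ and $p\ge1$. From a separated pair $(D,S)$ we can construct in polynomial time an instance of $\text{CR-NN}_p\langle\mathbf R,k\rangle$ with $|D|+k$ tuples and horizon at most $|S|+k$, whose test point is certifiably robust if and only if $S$ has no blocker.*

*Proof.* Let $\lambda=k+|S|$, and rename the values injectively in each column. The columns of $\emptyset^+$ get the value 0. In the other columns, the values occurring in $S$ are mapped into $\{k,\dots,\lambda-1\}$, and the remaining values to integers larger than $d\lambda$.

Add tuples $c_1,\dots,c_k$ that are 0 on $\emptyset^+$. On the other columns, $c_i$ has the value $i$ for $i<k$, and $c_k$ has the value $\lambda$. Each $c_i$ agrees with every other tuple exactly on $\emptyset^+$, so it is clean. With the origin as test point, the order is
$$c_1<\dots<c_{k-1}<S<c_k<D\setminus S ,$$
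so the horizon is at most $\lambda$.

Give label 0 to the tuples of $S$ and to $\lceil(k-1)/2\rceil$ of the tuples $c_1,\dots,c_{k-1}$. Give label 1 to all others. A repair predicts 0 if and only if it meets $S$. Some repair meets $S$, so the test point is robust if and only if no repair avoids $S$. Lemma 3 completes the proof. ∎

A schema with a prong has a closed set other than $\mathcal A$, by Lemma 8. So it satisfies $\emptyset^+\neq\mathcal A$.

**Theorem 14.** *If $\mathbf R$ has a fork, then $\text{CR-NN}_p\langle\mathbf R,k\rangle$ and $\text{CR-NN}_<\langle\mathbf R\rangle$ are coW[1]-complete. Under ETH, they cannot be solved in time $f(h)n^{o(h/\log h)}$ for any function $f$.*

*Proof.* For membership, compute one repair. If it predicts no label, the answer is no. Otherwise, let $\ell$ be its label. Robustness fails exactly when some trace on the first $h$ tuples does not predict $\ell$. By Lemmas 3 and 4, this is expressed by an existential first-order sentence over the conflict graph, with the first $h$ tuples named. The size of the sentence depends only on $h$, and model checking for existential sentences is in W[1] [11].

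For hardness, we reduce from binary constraint satisfaction with $m$ constraints. This problem is W[1]-hard, as it generalizes Clique. Under ETH, it has no algorithm with running time $f(m)N^{o(m/\log m)}$ on inputs of size $N$. Marx [20] proved this for the special case Partitioned Subgraph Isomorphism, where $m$ is the number of edges of the pattern graph.

**Step 1.** We make the constraint graph bipartite and simple. Replace each constraint by a new variable that ranges over its allowed pairs, and by two constraints that tie this variable to the original two. This doubles $m$. We write $i$ for left variables and $j$ for right variables.

**Step 2.** Let $(F,A)$ and $(G,B)$ be independent switches that are free for a non-closed set $W$. Let $\oplus$ be a constant. For every constraint $(i,j)$ and every pair $(u,v)$ that it allows, create the tuple
$$t_{ij}^{uv}[E]=\begin{cases}
\oplus & \text{if } E\in F\cap G,\\
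(i,u) & \text{if } E=A,\\
i & \text{if } E\in F\setminus(G\cup\{A\}),\\
(j,v) & \text{if } E=B,\\
j & \text{if } E\in G\setminus(F\cup\{B\}),\\
(i,j) & \text{otherwise.}
\end{cases}$$
Consider two tuples of different constraints.

- If the constraints share no variable, the tuples agree exactly on $F\cap G$.
- If they share the left variable, the tuples agree exactly on $F$ when they give it the same value, and on $F\setminus\{A\}$ otherwise.
- If they share the right variable, the same holds with $G$ and $B$.

So the two tuples conflict exactly when they give different values to a common variable.

**Step 3.** Since $A,B\notin W$, the values of $t_{ij}^{uv}$ on $W$ depend only on $(i,j)$. Let $s_{ij}$ have these values on $W$ and fresh values elsewhere, and let $S$ be the set of all $s_{ij}$. The tuple $s_{ij}$ agrees with the tuples of its own constraint exactly on $W$, so it conflicts with them. With a tuple of another constraint it agrees exactly on $W\cap F$, on $W\cap G$, or on $W\cap F\cap G$. All three sets are closed.

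Thus a blocker of $S$ is a consistent set with a tuple for every constraint, and it exists if and only if the constraints are satisfiable. All tuples agree on the closed set $W\cap F\cap G$, and the values $(i,u)$ in column $A$ do not occur in $S$. So the pair is separated, and Lemma 13 gives an instance with horizon $O(m)$. ∎

**Theorem 15.** *If $\mathbf R$ has a prong, then $\text{CR-NN}_p\langle\mathbf R,k\rangle$ has no polynomial kernel unless NP ⊆ coNP/poly. Moreover, for every $\tau\ge2$ there are $P\subseteq D$ with $|P|=\tau$ such that every $D'$ with $P\subseteq D'\subseteq D$ and the same traces on $P$ has at least $\binom{\tau}{\lfloor\tau/2\rfloor}$ tuples.*

*Proof.* Set Cover asks whether a universe $U$ can be covered by at most $b\le|U|$ sets of a given family. Unless NP ⊆ coNP/poly, it cannot be reduced in polynomial time to instances of size $|U|^{O(1)}$ of any problem ([8]; see also [5, Chapter 15]).

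Let $(F,A)$ be a switch that is free for a non-closed set $W$. For every $i\in\{1,\dots,b\}$, every set $u$ of the family, and every $j\in u$, create the tuple
$$t_{iuj}[E]=\begin{cases}
\oplus & \text{if } E\in W\cap F,\\
(i,u) & \text{if } E=A,\\
i & \text{if } E\in F\setminus(W\cup\{A\}),\\
j & \text{if } E\notin F.
\end{cases}$$
For $j\in U$, let $s_j$ have the value $\oplus$ on $W\cap F$, the value $j$ on $W\setminus F$, and fresh values elsewhere. Let $S=\{s_j:j\in U\}$. The resulting pair is separated.

The tuples $s_j$ and $t_{iuj'}$ agree exactly on $W$ if $j=j'$, and on $W\cap F$ otherwise. So they conflict if and only if $j=j'$. For $j\ne j'$, the agreement set of $t_{iuj}$ and $t_{i'u'j'}$ is:

- $W\cap F$, if $i\ne i'$;
- $F$, if $i=i'$ and $u=u'$;
- $F\setminus\{A\}$, if $i=i'$ and $u\ne u'$.

Only the last case is a conflict. A minimal blocker therefore has one tuple for each element $j$, and uses each index $i$ with at most one set $u$. Hence a blocker exists if and only if $b$ sets cover $U$. Lemma 13 gives an instance with horizon at most $|U|+k$, which proves the first claim.

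For the second claim, take $|U|=\tau$, $b=1$, the family of all subsets of size $\lfloor\tau/2\rfloor$, and $P=S$. The set $S$ is consistent, since any two of its tuples agree exactly on $W\cap F$. For each $u$ in the family, $\{s_j:j\notin u\}$ is a trace, with blocker $\{t_{1uj}:j\in u\}$. A repair of $D'$ with this trace contains a tuple $t_{1u'j}$ for every $j\in u$, all with the same $u'$. Then $u'\supseteq u$, so $u'=u$. Thus $D'$ has a tuple for every set of the family. ∎

Finally, we show that the running time of Theorem 9 cannot be improved for all schemas without a fork. Let $\mathbf R_0$ have attributes $A,B,C,D,E$ and the FDs
$$A\to B,\qquad C\to D,\qquad DE\to AC .$$
Its only independent FDs are the first two. Under these two FDs, the closure of every left-hand side contains $B$ or $D$. So $\mathbf R_0$ has no fork.

**Theorem 16.** *Under ETH, $\text{CR-NN}_p\langle\mathbf R_0,k\rangle$ cannot be solved in time $2^{o(h\log h)}n^{O(1)}$.*

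*Proof.* Let $\phi$ be a 3-CNF formula with $M\ge4$ clauses, and let $b=\lfloor\frac12\log_2M\rfloor$.

**Step 1.** Split the clauses into $b$ *groups* of at most $\lceil M/b\rceil$ clauses. Classify the variables of $\phi$ by the set of groups in which they occur. There are at most $2^b\le\sqrt M$ classes. Cut each class into *words* of $b$ variables and at most one shorter word. We write an assignment to a word as a string in $\{0,1\}^b$, padded with zeros.

A word $w$ is *incident* to a group $g$ if its variables occur in $g$. A group has at most $3\lceil M/b\rceil$ variables, so the total number of incident pairs is at most
$$3\lceil M/b\rceil+b\sqrt M=O(M/\log M).$$

**Step 2.** Let $q$ be the number of words. Enumerate all multisets of $q$ strings from $\{0,1\}^b$. There are at most $(q+1)^{\sqrt M}=2^{o(M)}$ of them. For each multiset, create $q$ *slots* that carry its strings, and build the following instance.

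- For each incident pair $(w,g)$, each assignment $\alpha$ to the variables of $g$ that satisfies $g$, and each slot $z$ that carries the restriction of $\alpha$ to $w$, add the tuple $(g,\alpha,z,w,g)$.
- For each incident pair $(w,g)$, add to $S$ a tuple with fresh values on $A,B,C$ and the values $(w,g)$ on $D,E$.

The instance is separated. It has $2^{O(M/\log M)}$ tuples and can be built in time $2^{O(M/\log M)}$.

**Step 3.** We show that $\phi$ is satisfiable if and only if $S$ has a blocker for some multiset. A tuple of $S$ conflicts exactly with the tuples of its own incident pair, so a blocker is a consistent set with a tuple for every incident pair.

⇒ Take the multiset of strings that a satisfying assignment gives to the words. Match the words bijectively to slots that carry their strings. The corresponding tuples form a blocker.

⇐ By $A\to B$, a blocker uses a single satisfying assignment $\alpha_g$ for each group $g$. By $C\to D$, different words use disjoint sets of slots. Each of the $q$ words uses at least one of the $q$ slots, so each uses exactly one. Hence the assignments $\alpha_g$ agree on every word, and together they satisfy $\phi$.

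Lemma 13 turns these into $2^{o(M)}$ certification instances with $n=2^{o(M)}$ and $h=O(M/\log M)$. An algorithm as in the statement would decide $\phi$ in time $2^{o(M)}$. ∎

## 7 Large Repairs

Livshits, Kimelfeld and Roy [17] classified the FD schemas for which a largest repair can be found in polynomial time. Our tools give a parameterized counterpart. The problem $\text{Large-Repair}\langle\mathbf R\rangle$ asks whether $D$ has a repair with at least $m$ tuples, and its parameter is $m$.

**Theorem 17.** *If $\mathbf R$ has no two independent FDs, then $\text{Large-Repair}\langle\mathbf R\rangle$ is solvable in time $2^{O(m\log m)}n$. Otherwise, it is W[1]-complete.*

*Proof.* The problem asks for $m$ distinct tuples that form a consistent set. Suppose that there are no two independent FDs. To enforce distinctness, add an attribute $E$ and the FD $\mathcal A\to E$. This creates no independent pair: the closure of the new left-hand side contains every attribute, and the other closures gain at most $E$.

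Let $D_i=D\times\{i\}$ for $i=1,\dots,m$. The selections from these lists correspond exactly to the consistent sequences of $m$ distinct tuples of $D$. Run Select with the empty binding on every pattern with $m$ rows. If a selection exists, then the run on its pattern succeeds, by item 2 of Lemma 10 and by Lemma 11.

Now suppose that there are independent switches $(F,A)$ and $(G,B)$. Use the tuples $t_{ij}^{uv}$ from the proof of Theorem 14, whose definition does not involve $W$. Two distinct tuples of the same constraint conflict, because they agree on $(F\cup G)\setminus\{A,B\}$ and differ on $A$ or $B$. So there is a consistent set with as many tuples as constraints if and only if the constraints are satisfiable. Membership in W[1] holds because the problem is a special case of Independent Set. ∎

For example, computing an optimal subset repair is APX-complete for $\{A\to B,\ B\to C\}$ [17], but Large-Repair is fixed-parameter tractable for this schema. The boundary also differs from that of Theorem 7. For $\{A\to B,\ C\to D\}$, it is W[1]-hard to find a repair that keeps $m$ tuples, and fixed-parameter tractable to find one that avoids $m$ given tuples.

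## 8 Other Local Queries

Theorems 9 and 12 concern all traces, so they apply to any prediction that depends only on a given small set of tuples. Examples are weighted voting, $k$-NN regression, and voting within a fixed radius. They also apply to *ground queries*, which are Boolean combinations of facts.

**Corollary 18.** *Consider the problem of deciding whether a ground query $\varphi$ holds in every repair, parameterized by $|\varphi|$. It is solvable in time $2^{O(|\varphi|\log|\varphi|)}n$ if $\mathbf R$ has no fork, and it is coW[1]-hard otherwise. Unless NP ⊆ coNP/poly, it has a polynomial kernel if and only if $\mathbf R$ has no prong.*

*Proof.* For the upper bounds, let $P$ be the set of facts of $\varphi$ that belong to $D$, and apply Theorems 9 and 12. For the lower bounds, use the pairs $(D,S)$ from Theorems 14 and 15, and let $\varphi$ be the disjunction of the facts in $S$. ∎

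Thus, assuming FPT ≠ W[1], the exponent in the algorithm of Chomicki and Marcinkowski [3] can be made independent of the query exactly for the FD schemas without a fork.

## 9 Conclusion

We classified, for every FD schema, the complexity of certifying a $k$-NN prediction in terms of the horizon of the test point. Prongs determine whether there is a polynomial kernel, and forks determine whether the problem is fixed-parameter tractable. In particular, a bounded horizon gives linear time for every schema in Boyce–Codd normal form and every schema with at most two left-hand sides.

Theorem 16 concerns one schema, and we do not know exactly which schemas admit time $2^{O(h)}n^{O(1)}$. It would also be interesting to classify the Min-Repair problem of [10], parameterized by the size of the repair.
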